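\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}

\begin{document}
\title{The \v{S}id\'ak--Khatri and strong correlation inequalities for thinned sums of independent random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the \v{S}id\'ak--Khatri inequality, Royen's correlation inequality and its strong form conjectured by Tehranchi hold for every sum of independent symmetric random vectors, provided that on the larger side of the inequality each summand is kept only with probability $1/24$. This probability does not depend on the laws, the dimension or the number of sets, and some thinning is necessary. For symmetric L\'evy processes the thinning is a change of time. The results follow from an inequality for difference sets of arbitrary Borel sets.
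\end{abstract}

\section{Introduction}
The inequality of \v{S}id\'ak \cite{Sidak} and Khatri \cite{Khatri} says that a centered Gaussian vector $X$ in $\RR^n$ satisfies
\[
\Pr(|X_i|\le s_i\ \forall i\in[n])\ge\prod_{i=1}^n\Pr(|X_i|\le s_i),
\]
whatever its covariance. For other sums of independent symmetric vectors it can fail completely. If $\varepsilon_1,\varepsilon_2$ are independent random signs, then each of $\varepsilon_1+\varepsilon_2$ and $\varepsilon_1-\varepsilon_2$ vanishes with probability $1/2$, and they never vanish together.

We show that deleting summands at random repairs the inequality in all cases. Given a sum $X=\sum_{j=1}^NY_j$ and $\delta\in(0,1)$, define the \emph{thinned sum}
\[
X^\delta=\sum_{j=1}^N\delta_jY_j .
\]
Here and below, $\delta_1,\dots,\delta_N$ are independent Bernoulli variables of mean $\delta$, independent of everything else.

\begin{thm}[\v{S}id\'ak--Khatri inequality for thinned sums]\label{thm:sidak}
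Let $X$ be a sum of independent symmetric random vectors $Y_1,\dots,Y_N$ in $\RR^n$, and let $0<\delta\le1/24$. For all $s_i,t_i\in[0,\infty]$,
\begin{equation}\label{eq:sidak}
\Pr(|X^\delta_i|\le s_i\ \forall i\in[n])\ge\prod_{i=1}^n\Pr(|X_i|\le s_i)
\end{equation}
and
\begin{equation}\label{eq:boxes}
\begin{aligned}
&\Pr(|X_i^\delta|\le s_i+t_i\ \forall i\in[n])\,\Pr(|X_i^\delta|\le\min\{s_i,t_i\}\ \forall i\in[n])\\
&\qquad\ge\Pr(|X_i|\le s_i\ \forall i\in[n])\,\Pr(|X_i|\le t_i\ \forall i\in[n]).
\end{aligned}
\end{equation}
\end{thm}

The summands need not be small or identically distributed, and they need have neither moments nor densities.

Inequality \eqref{eq:boxes} is modeled on the strong Gaussian correlation inequality
\begin{equation}\label{eq:strong}
\gamma_d(K+T)\,\gamma_d(K\cap T)\ge\gamma_d(K)\,\gamma_d(T),
\end{equation}
where $\gamma_d$ is the standard Gaussian measure and $K,T\subseteq\RR^d$ are origin-symmetric and convex. This strengthening of Royen's theorem \cite{Royen} was conjectured by Tehranchi \cite{Tehranchi} and proved by Milman, Nakamura and Tsuji \cite{MNT1}. Earlier, Assouline, Chor and Sadovsky \cite{ACS} had given its formulation for boxes and proved it for unconditional sets. They observed that for unconditional sets $\gamma_d$ may be replaced by \emph{any} symmetric product measure. Their observation raises the question of what remains true for such measures when the sets are only origin-symmetric. The geometric form of our result gives an answer.

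\begin{thm}\label{thm:convex}
Let $X$ be a sum of independent symmetric random vectors in $\RR^d$, let $0<\delta\le1/24$, and let $\mu$ and $\mu_\delta$ be the laws of $X$ and $X^\delta$. For any $m$ and any closed origin-symmetric convex sets $K_1,\dots,K_m\subseteq\RR^d$,
\begin{equation}\label{eq:convex}
\mu_\delta(K_1\cap\dots\cap K_m)\prod_{i=2}^m\mu_\delta\big((K_1\cap\dots\cap K_{i-1})+K_i\big)\ge\prod_{i=1}^m\mu(K_i).
\end{equation}
In particular $\mu_\delta(\bigcap_iK_i)\ge\prod_i\mu(K_i)$.
\end{thm}

Every symmetric product measure $\mu$ is covered, and $\mu_\delta$ is then obtained by setting each coordinate to zero with probability $1-\delta$. The main point is that $\delta$ does not depend on $m$. Iterating the inequality for two sets would require a further thinning at each step.

For an infinitely divisible law, thinning amounts to running the associated process for a shorter time.

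\begin{cor}\label{cor:levy}
Let $(X(t))_{t\ge0}$ be a symmetric L\'evy process in $\RR^d$ and let $0<\delta\le 1/24$. Then \eqref{eq:convex} holds with $\mu$ the law of $X(1)$ and $\mu_\delta$ the law of $X(\delta)$.
\end{cor}

Convexity enters only through the identity $K-K=2K$. Our main theorem concerns arbitrary sets. A pair $(Y,Y')$ is \emph{exchangeable} if it has the same law as $(Y',Y)$. Two examples are $Y'=-Y$ for symmetric $Y$, and $Y'$ an independent copy of an arbitrary $Y$. For sets $A_1,\dots,A_m$ write
\[
\Delta_i=A_i-A_i,\qquad H_i=\Delta_1\cap\dots\cap\Delta_i .
\]

\begin{thm}\label{thm:main}
Let $(Y_j,Y_j')$, $j\in[N]$, be independent exchangeable pairs of random vectors in $\RR^d$, and put
\[
S=\sum_{j=1}^NY_j,\qquad Z_\delta=\sum_{j=1}^N\delta_j(Y_j-Y_j').
\]
If $0<\delta\le1/24$, then for any $m$ and any Borel sets $A_1,\dots,A_m\subseteq\RR^d$,
\begin{equation}\label{eq:main}
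\Pr(Z_\delta\in H_m)\prod_{i=2}^m\Pr(Z_\delta\in H_{i-1}+\Delta_i)\ge\prod_{i=1}^m\Pr(S\in A_i).
\end{equation}
\end{thm}

On the discrete cube this gives a partial coloring lemma in which the constraints have no structure.

\begin{cor}\label{cor:cube}
Let $A_1,\dots,A_m\subseteq\{-1,1\}^N$ satisfy $\prod_i(|A_i|/2^N)>e^{-N/192}$. Then there is $z\in\{-1,0,1\}^N$ with more than $N/48$ nonzero entries such that $2z\in A_i-A_i$ for every $i$.
\end{cor}

Finally, for independent copies an arbitrarily mild thinning suffices, at the price of an exponent.

\begin{thm}\label{thm:mild}
In the setting of Theorem \ref{thm:main}, suppose that each $Y'_j$ is an independent copy of $Y_j$. Then for every $\delta\in(0,1)$,
\[
\Pr(Z_\delta\in H_m)\ge\prod_{i=1}^m\Pr(S\in A_i)^{C(\delta)},\qquad C(\delta)=\frac{800}{(1-\delta)^3}.
\]
Consequently, every symmetric infinitely divisible law $\mu$ on $\RR^d$ satisfies $\mu\big(\bigcap_i(A_i-A_i)\big)\ge\prod_i\mu(A_i)^{C}$ with the absolute constant $C=C(1/2)$.
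\end{thm}

The constant $1/24$ in Theorems \ref{thm:sidak}, \ref{thm:convex} and \ref{thm:main} cannot be replaced by a number larger than $1/2$, and Theorem \ref{thm:mild} fails at $\delta=1$ for every exponent (Example \ref{ex:thin}). The change of time in Corollary \ref{cor:levy} cannot be omitted either (Example \ref{ex:levy}). We do not determine the best constants.

\section{Background}
We write $[n]=\{1,\dots,n\}$ and $A\pm B=\{a\pm b:a\in A,\ b\in B\}$. A random vector $Y$ is symmetric if $-Y$ has the same law. Sets formed from Borel sets by sums and intersections are analytic, so all the probabilities above are defined. For a nonnegative function on a probability space and $0<p\le1$ we put $\|f\|_p=(\EE f^p)^{1/p}$. Discrete cubes carry the uniform probability measure.

The Gaussian theory is by now well developed. Royen \cite{Royen} proved that $\gamma_d(K\cap T)\ge\gamma_d(K)\gamma_d(T)$, and other proofs were found by Milman \cite{Milman} and Courtade \cite{Courtade}. Nakamura and Tsuji \cite{NT} replaced symmetry by a condition on barycenters. Inequality \eqref{eq:strong} was proved under that condition in \cite{MNT1}, and Al-Ghattas and Gamarnik \cite{AG} obtained the version with $K-T$. The product in \eqref{eq:convex} has the form of their iterated inequality \cite[Corollary 1.2]{AG}. Before Royen's work, inequalities for two sets with a loss of a constant dilation were proved by Schechtman, Schlumprecht and Zinn \cite{SSZ} and by Li \cite{Li}. For Brownian motion, Corollary \ref{cor:levy} also loses a constant dilation, so in the Gaussian case it is weaker than the results of \cite{Royen,MNT1}.

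Among non-Gaussian measures, Eskenazis, Nayar and Tkocz \cite{ENT} proved the correlation inequality for products of Gaussian mixtures. Milman, Nakamura and Tsuji \cite[Corollary 1.17]{MNT2} proved \eqref{eq:strong} for mixtures of diagonal Gaussian measures with a log-supermodular mixing density. Both results are deduced from Gaussian inequalities. The result of \cite{ACS} allows all symmetric product measures, but it uses the four functions theorem on the positive orthant, and so needs unconditional sets. We know of no earlier inequality of this kind for all symmetric product measures and all origin-symmetric convex sets with a loss independent of the dimension and the number of sets.

Our proof uses no Gaussian inequality, but several of its steps have classical origins. Lemma \ref{lem:pigeon} is a weighted form of the pigeonhole argument behind the partial coloring method of Beck \cite{Beck} and Spencer \cite{Spencer}. The Minkowski sum arises in it as in the lower bound of Rogers and Shephard \cite{RS}. The use of the \v{S}id\'ak--Khatri inequality for partial colorings goes back to Gluskin \cite{Gluskin} and Giannopoulos \cite{Giannopoulos}. Lemma \ref{lem:harris} is a variant of Harris's inequality \cite{Harris}. Lemmas \ref{lem:cube} and \ref{lem:onestep} are reverse hypercontractive inequalities for many functions, in the spirit of Borell \cite{Borell} and of Mossel, Oleszkiewicz and Sen \cite{MOS}. Like those inequalities, they are extended to products by the following standard fact.

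\begin{lem}\label{lem:tensor}
For $j\in[N]$, let $(\Omega_j,\nu_j)$ be a probability space and let $(\xi_j^1,\dots,\xi_j^m)$ be a random element of $\Omega_j^m$, these tuples being independent. Suppose that
\[
\EE\prod_if_i(\xi^i_j)\ge\prod_i\|f_i\|_p
\]
for each $j$ and all bounded measurable $f_i\ge0$ on $\Omega_j$. Then $\EE\prod_if_i(\xi^i_1,\dots,\xi^i_N)\ge\prod_i\|f_i\|_p$ for all bounded measurable $f_i\ge0$ on the product space.
\end{lem}

\begin{proof}
Condition on the first tuple and use induction on $N$. Then apply the hypothesis for $j=1$ to the functions $y\mapsto\|f_i(y,\cdot)\|_p$.
\end{proof}

We next reduce the results with exponent one to a finite statement.

\begin{prop}\label{prop:reduce}
If Theorem \ref{thm:main} holds for pairs taking finitely many values, then Theorems \ref{thm:sidak}, \ref{thm:convex}, \ref{thm:main} and Corollaries \ref{cor:levy}, \ref{cor:cube} hold.
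\end{prop}

\begin{proof}
For Theorem \ref{thm:main}, inner regularity allows us to assume that the $A_i$ are compact and nonempty. Take Borel maps $\phi_k:\RR^d\to\RR^d$ with finite range which converge pointwise to the identity. The pairs $(\phi_k(Y_j),\phi_k(Y_j'))$ are exchangeable, and the corresponding sums $S^{(k)}$ and $Z^{(k)}_\delta$ converge almost surely to $S$ and $Z_\delta$. Apply \eqref{eq:main} to these pairs and the closed $\epsilon$-neighborhoods $A_i^\epsilon$. We have
\[
\liminf_k\Pr(S^{(k)}\in A_i^\epsilon)\ge\Pr(S\in A_i),\qquad
\limsup_k\Pr(Z^{(k)}_\delta\in B)\le\Pr(Z_\delta\in B)
\]
for every compact $B$. So \eqref{eq:main} holds with the sets on its left side formed from the $A_i^\epsilon$. By compactness, these sets decrease to $H_m$ and $H_{i-1}+\Delta_i$ as $\epsilon\downarrow0$, and Theorem \ref{thm:main} follows.

For Theorem \ref{thm:convex}, take $Y_j'=-Y_j$ and $A_i=K_i$, so that $Z_\delta=2X^\delta$ and $\Delta_i=2K_i$. Applying Theorem \ref{thm:convex} to $n$ slabs gives \eqref{eq:sidak}, and applying it to two boxes gives \eqref{eq:boxes}.

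For Corollary \ref{cor:levy}, we may intersect the $K_i$ with a large ball and assume that they are compact. Write $X(1)$ as the sum of its increments over $N$ intervals of equal length. The thinned sum has the law of $X(b_N/N)$, where $b_N$ is binomial with parameters $N,\delta$ and independent of the process. This converges in law to $X(\delta)$. The sets on the left side of \eqref{eq:convex} are closed, so the inequality passes to the limit.

For Corollary \ref{cor:cube}, take $Y_j=\varepsilon_je_j=-Y_j'$, with independent random signs $\varepsilon_j$ and the standard basis $e_j$. Then $\Pr(Z_{1/24}\in H_m)>e^{-N/192}$. By Chernoff's bound, $Z_{1/24}$ has at most $N/48$ nonzero entries with probability at most $e^{-N/192}$.
\end{proof}

\section{Proofs}
\subsection{The strong inequality for arbitrary sets}
In this subsection the pairs $W_j=(Y_j,Y'_j)$ take finitely many values. We may assume that $\Pr(S\in A_i)>0$ for all $i$. Put $H_0=\RR^d$ and $R_i=H_{i-1}+\Delta_i$, so that $R_1=\RR^d$ and $R_i\supseteq\Delta_i\ni0$.

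The letter $\kappa$ always denotes a finitely supported probability measure on $\RR^d$, which will be the law of a random translation. For a set $R\ni 0$ let
\[
\kappa^*(R)=\sup\{\kappa(B):B-B\subseteq R\}\in(0,1].
\]
Translating $B$ does not change $B-B$. Hence convolution cannot increase this quantity:
\begin{equation}\label{eq:conv}
(\kappa*\kappa')^*(R)\le\kappa^*(R).
\end{equation}

A \emph{configuration} $\omega$ consists of a set $J\subseteq[N]$ and, for each $j\in J$, a possible value $(y_j^0,y_j^1)$ of $W_j$. It defines the map
\[
\sigma_\omega:\{0,1\}^J\to\RR^d,\qquad\sigma_\omega(x)=\sum_{j\in J}y_j^{x_j}.
\]
Let $\omega_\theta$ be the random configuration in which each $j$ belongs to $J$ independently with probability $\theta$ and then carries the pair $W_j$. For a nonempty set $A$, a set $R\supseteq A-A$ and $0<p\le1$, define
\[
G_p(\omega;A,R)=\sup_\kappa\frac{\|x\mapsto\kappa(A-\sigma_\omega(x))\|_p}{\kappa^*(R)}\in[0,1].
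\]

Call a function of configurations \emph{decreasing} if it does not get smaller when an index is removed from $J$. The function $G_p(\,\cdot\,;A,R)$ is decreasing. Indeed, when $j$ is removed, convolve $\kappa$ with the law of $y_j^{x_j}$ for a uniform bit $x_j$. The function in the numerator is replaced by its average over $x_j$, which does not decrease $\|\cdot\|_p$ because $t\mapsto t^p$ is concave. The denominator does not increase, by \eqref{eq:conv}.

The theorem rests on three lemmas. The first is a correlation inequality for a fixed configuration, the second averages over configurations, and the third concerns one set at a time.

\begin{lem}\label{lem:fixed}
Fix a configuration $\omega$. Let $V_\omega=\sum_{j\in J}\eta_j(y_j^0-y_j^1)$, where the $\eta_j$ are independent and equal $1,-1,0$ with probabilities $\frac18,\frac18,\frac34$. Then
\[
\Pr(V_\omega\in H_m)\ge\prod_{i=1}^mG_{1/4}(\omega;A_i,R_i).
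\]
\end{lem}

\begin{lem}\label{lem:harris}
Let $G^1,\dots,G^m$ be nonnegative decreasing functions of configurations. If $0<\tau\le1$ and $0<\theta\le1-e^{-\tau}$, then
\[
\EE\prod_{i=1}^mG^i(\omega_\theta)\ge\prod_{i=1}^m\EE\, G^i(\omega_\tau).
\]
\end{lem}

\begin{lem}\label{lem:one}
If $\Pr(S\in A)>0$, $R\supseteq A-A$ and $0<\delta\le1/20$, then
\[
\EE\, G_{1/4}(\omega_{1/5};A,R)\ge\frac{\Pr(S\in A)}{\Pr(Z_\delta\in R)}.
\]
\end{lem}

We first deduce the theorem and then prove the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:reduce} it suffices to treat the present finite setting. Take $\theta=4\delta$, so that $\theta\le\frac16\le1-e^{-1/5}$. Each $Y_j-Y_j'$ is symmetric by exchangeability, so $V_{\omega_\theta}$ has the law of $Z_\delta$. The three lemmas give in turn
\begin{align*}
\Pr(Z_\delta\in H_m)&\ge\EE\prod_{i=1}^mG_{1/4}(\omega_\theta;A_i,R_i)\\
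&\ge\prod_{i=1}^m\EE\,G_{1/4}(\omega_{1/5};A_i,R_i)
\ge\prod_{i=1}^m\frac{\Pr(S\in A_i)}{\Pr(Z_\delta\in R_i)}.
\end{align*}
Since $R_1=\RR^d$, this is \eqref{eq:main}.
\end{proof}

Lemma \ref{lem:fixed} combines a pigeonhole argument with an inequality on the cube.

\begin{lem}\label{lem:pigeon}
Let $\zeta,\zeta'$ be independent random vectors with the same finitely supported law. For any $\kappa_1,\dots,\kappa_m$,
\[
\Big(\EE\prod_{i=1}^m\sqrt{\kappa_i(A_i-\zeta)}\Big)^2\le\Pr(\zeta'-\zeta\in H_m)\prod_{i=1}^m\kappa_i^*(R_i).
\]
\end{lem}

\begin{proof}
Let $U_1,\dots,U_m$ be independent with laws $\kappa_1,\dots,\kappa_m$, and independent of $\zeta$. Consider the random sets
\[
C_0=\RR^d,\qquad C_i=\bigcap_{l\le i}(A_l-U_l).
\]
Then $C_i-C_i\subseteq H_i$. The set $C_i$ is nonempty exactly when $U_i$ lies in $B=A_i-C_{i-1}$, and $B-B\subseteq R_i$. Given $U_1,\dots,U_{i-1}$, this has probability at most $\kappa^*_i(R_i)$. Therefore
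\begin{equation}\label{eq:nonempty}
\Pr(C_m\ne\emptyset)\le\prod_i\kappa_i^*(R_i).
\end{equation}

Let $\beta$ be the law of $\zeta$, and put
\[
\psi(y)=\prod_i\kappa_i(A_i-y)=\Pr(y\in C_m),\qquad h(y)=\beta(y+H_m).
\]
The function $h$ is positive on the support of $\beta$. If $y\in C_m$, then $C_m\subseteq y+H_m$, so $h(y)\ge\beta(C_m)$. Summing over the support of $\beta$ gives
\[
\EE\frac{\psi(\zeta)}{h(\zeta)}=\EE\sum_{y\in C_m}\frac{\beta(y)}{h(y)}\le\Pr(C_m\ne\emptyset).
\]
By Cauchy--Schwarz, $(\EE\sqrt{\psi(\zeta)})^2\le\EE h(\zeta)\cdot\Pr(C_m\neq\emptyset)$. Since $\EE h(\zeta)=\Pr(\zeta'-\zeta\in H_m)$, the lemma follows from \eqref{eq:nonempty}.
\end{proof}

For $f:\{0,1\}^J\to[0,\infty)$ and $I\subseteq J$, let $f^I$ be the function on $\{0,1\}^I$ obtained by averaging $f$ over the coordinates outside $I$.

\begin{lem}\label{lem:cube}
Let $I$ be a uniformly random subset of $J$ and, given $I$, let $x$ be uniform in $\{0,1\}^I$. For all $f_1,\dots,f_m:\{0,1\}^J\to[0,\infty)$,
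\[
\EE\prod_{i=1}^mf_i^I(x)\ge\prod_{i=1}^m\|f_i\|_{1/2}.
\]
\end{lem}

\begin{proof}
The left side is $\EE\prod_if_i(\xi^i)$, where the bits $\xi_j^1,\dots,\xi^m_j$ all equal one uniform bit if $j\in I$, and are independent and uniform otherwise. By Lemma \ref{lem:tensor} we may assume that $|J|=1$. Put
\[
g_i=\sqrt{f_i(0)f_i(1)},\qquad a_i=\tfrac12(f_i(0)+f_i(1)),
\]
so that $g_i\le a_i$ and $\|f_i\|_{1/2}=\frac12(g_i+a_i)$. The left side equals
\[
\frac14\Big(\prod_if_i(0)+\prod_if_i(1)\Big)+\frac12\prod_ia_i\ \ge\ \frac12\Big(\prod_ig_i+\prod_ia_i\Big)\ \ge\ \prod_i\frac{g_i+a_i}2 .
\]
The first step is the inequality of arithmetic and geometric means. The second is Chebyshev's inequality for nonnegative increasing functions on two points.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Fix $\kappa_1,\dots,\kappa_m$ and put $F_i(x)=\kappa_i(A_i-\sigma_\omega(x))$. For $I\subseteq J$ let $\zeta_I=\sum_{j\in I}y_j^{x_j}$ with independent uniform bits $x_j$, and let $\zeta_I'$ be an independent copy of it. Let $\kappa_{i,I}$ be the convolution of $\kappa_i$ with the law of $\zeta_{J\setminus I}$. By Jensen's inequality,
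\[
\sqrt{\kappa_{i,I}(A_i-\zeta_I)}=\sqrt{F_i^I(x)}\ge(\sqrt{F_i})^I(x).
\]
So Lemma \ref{lem:pigeon} and \eqref{eq:conv} give, for each $I$,
\[
\Pr(\zeta_I'-\zeta_I\in H_m)\prod_i\kappa_i^*(R_i)\ge\Big(\EE_x\prod_i(\sqrt{F_i})^I(x)\Big)^2.
\]
Now average over a uniformly random $I$. Then $\zeta_I'-\zeta_I$ has the law of $V_\omega$. By Jensen's inequality and Lemma \ref{lem:cube},
\[
\Pr(V_\omega\in H_m)\prod_i\kappa_i^*(R_i)\ge\prod_i\|\sqrt{F_i}\|_{1/2}^2=\prod_i\|F_i\|_{1/4}.
\]
Divide by $\prod_i\kappa_i^*(R_i)$ and take the supremum over each $\kappa_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:harris}]
First let $N=1$. If $G^i$ vanishes at the empty configuration, then it vanishes identically and there is nothing to prove. Otherwise normalize each $G^i$ to equal $1$ there, so that $0\le G^i\le1$. Put $b_i=1-\EE G^i(W_1)$ and $t=\sum_ib_i$. Since $1-\prod_iG^i\le\min\{1,\sum_i(1-G^i)\}$,
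\[
\EE\prod_iG^i(\omega_\theta)\ge1-\theta\min\{1,t\}\ge e^{-\tau t}\ge\prod_i(1-\tau b_i)=\prod_i\EE\,G^i(\omega_\tau).
\]
The second inequality follows from $\theta\le1-e^{-\tau}$, using the convexity of $e^{-\tau t}$ when $t\le1$ and its monotonicity when $t>1$.

For general $N$, apply this to the last index with the others fixed. The functions obtained by averaging the $G^i$ over the last index, with parameter $\tau$, are again decreasing, and we conclude by induction.
\end{proof}

It remains to prove Lemma \ref{lem:one}. The obvious choice for $\kappa$, the law of the sum of the $Y_j$ outside $J$, only guarantees $\|F\|_{1/4}\ge\Pr(S\in A)^4$ for the function $F$ in the numerator. To get the exponent one, we sample most of these summands from their law conditioned on $S\in A$. The gain is a relative entropy, which pays for the passage from $\|\cdot\|_1$ to $\|\cdot\|_{1/4}$.

\begin{proof}[Proof of Lemma \ref{lem:one}]
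Let $\alpha=\Pr(S\in A)$, and let $\QQ$ be the probability conditioned on $S\in A$. For $J\subseteq[N]$ write $Y_J=(Y_j)_{j\in J}$ and $S_J=\sum_{j\in J}Y_j$, and put
\[
g_J=\frac{\Pr(S\in A\mid Y_J)}{\alpha},\qquad D(J)=\EE_\QQ\log g_J .
\]
Thus $g_J$ is the density of the $\QQ$-law of $Y_J$ with respect to its original law, and $D(J)\ge0$ is the relative entropy of these two laws. For disjoint $J$ and $J'$,
\begin{equation}\label{eq:super}
D(J\cup J')\ge D(J)+D(J'),
\end{equation}
because the difference is the mutual information of $Y_J$ and $Y_{J'}$ under $\QQ$. In particular $D$ is increasing. Finally, for $M\subseteq[N]$ let
\[
q_M=\sup\{\Pr(S_M\in B):B-B\subseteq R\}.
\]

\emph{Step 1.} We claim that for every partition $[N]=J\sqcup L\sqcup M$ and every $0<p\le1$, the random configuration $\omega=(J,(W_j)_{j\in J})$ satisfies
\begin{equation}\label{eq:key}
\EE\,G_p(\omega;A,R)\ge\frac{\alpha}{q_M}\exp\Big(D(L)-\Big(\frac1p-1\Big)D(J)\Big).
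\end{equation}
Let $\kappa$ be the convolution of the $\QQ$-law of $S_L$ with the original law of $S_M$. By \eqref{eq:conv}, $\kappa^*(R)\le q_M$. The random variable $F=\kappa(A-S_J)$ satisfies, $\QQ$-almost surely,
\[
F=\EE\big[g_L\mathbf 1_{\{S\in A\}}\mid Y_J\big]=\alpha\, g_J\,\EE_\QQ[g_L\mid Y_J].
\]
By Jensen's inequality, $\EE_\QQ\log F\ge\log\alpha+D(J)+D(L)$. By Jensen's inequality once more,
\[
\EE F^p\ge\EE_\QQ\frac{F^p}{g_J}\ge\exp\big(p\,\EE_\QQ\log F-D(J)\big)\ge\alpha^p\exp\big(pD(L)-(1-p)D(J)\big).
\]
By exchangeability, $\sigma_\omega(x)$ has the law of $S_J$ for each $x\in\{0,1\}^J$. Since $t\mapsto t^{1/p}$ is convex,
\[
\EE\,\|x\mapsto\kappa(A-\sigma_\omega(x))\|_p\ge(\EE F^p)^{1/p},
\]
and \eqref{eq:key} follows.

\emph{Step 2.} We claim that for $0<\eta\le1/4$,
\begin{equation}\label{eq:single}
\Pr(Z_\eta\in A-A)\ge\Pr(S\in A).
\end{equation}
Take $\omega=\omega_{2\eta}$ and independent uniform $x,x'\in\{0,1\}^J$. Then $\sigma_\omega(x')-\sigma_\omega(x)$ has the law of $Z_\eta$. Lemma \ref{lem:pigeon} with $m=1$, applied for each fixed $\omega$, gives
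\[
\Pr(Z_\eta\in A-A)\ge\EE\,G_{1/2}(\omega_{2\eta};A,\RR^d).
\]
Use \eqref{eq:key} with $R=\RR^d$, $p=\frac12$, $L=[N]\setminus J$ and $M=\emptyset$, and then Jensen's inequality in $J$. This bounds the right side below by $\alpha\exp(\EE D(L)-\EE D(J))$. The set $L$ contains each index independently with probability $1-2\eta\ge2\eta$, and $D$ is increasing. Hence $\EE D(L)\ge\EE D(J)$, which proves \eqref{eq:single}.

\emph{Step 3.} Color the indices independently and uniformly with five colors. Let $J$ be the first color class, $L$ the union of the next three, and $M$ the last. By \eqref{eq:super}, $\EE D(L)\ge3\,\EE D(J)$. Averaging \eqref{eq:key} with $p=\frac14$ over the coloring and using Jensen's inequality twice, we get
\[
\EE\,G_{1/4}(\omega_{1/5};A,R)\ge\alpha\exp\big(\EE D(L)-3\,\EE D(J)-\EE\log q_M\big)\ge\frac{\alpha}{\EE q_M}.
\]

Inequality \eqref{eq:single} holds for every set and every family of pairs. Apply it, with $\eta=5\delta\le\frac14$, to the pairs indexed by $M$ and to the sets $B$ in the definition of $q_M$. For fixed $M$ this gives
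\[
q_M\le\Pr\Big(\sum_{j\in M}\delta_j'(Y_j-Y_j')\in R\Big),
\]
where the $\delta_j'$ are independent Bernoulli variables of mean $5\delta$. Each index lies in $M$ with probability $\frac15$, so averaging over $M$ gives $\EE q_M\le\Pr(Z_\delta\in R)$.
\end{proof}

\begin{rem}
This subsection uses only the addition in $\RR^d$. Thus \eqref{eq:main} holds for finitely supported pairs in any abelian group.
\end{rem}

\subsection{How much thinning is needed}
We begin with two examples, which show that the inequalities are false without thinning.

\begin{exm}\label{ex:thin}
Let $X=\varepsilon_1(1,1)+\varepsilon_2(1,-1)$ and $s_1=s_2=0$. Then \eqref{eq:sidak} reads $(1-\delta)^2\ge\frac14$, which forces $\delta\le\frac12$. Without thinning the left side is zero, so no dilation of the sets and no change of exponent can take the place of thinning.

For independent copies, let $N=1$ and let $Y_1$ be uniform on the union of the segments $A_1=[-1,1]\times\{0\}$ and $A_2=\{0\}\times[-1,1]$. Each has probability $\frac12$, while $H_2=\{0\}$ and $\Pr(Y_1-Y_1'=0)=0$. So no exponent makes Theorem \ref{thm:mild} true at $\delta=1$.
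\end{exm}

\begin{exm}\label{ex:levy}
Let $V_1,V_2$ be the positions at time $t$ of two independent continuous-time simple random walks on $\mathbb Z$, each of variance $t$. The vector $X=(2V_1+V_2,\,2V_2-V_1)$ is symmetric and infinitely divisible. It has integer coordinates and $|X|^2=5(V_1^2+V_2^2)$. Hence $|X_1|<2$ and $|X_2|<2$ hold together only when $V_1=V_2=0$. By the local limit theorem, as $t\to\infty$,
\[
\Pr(|X_1|<2,\ |X_2|<2)\sim\frac{5}{10\pi t},\qquad\Pr(|X_1|\le1)\Pr(|X_2|\le1)\sim\frac9{10\pi t}.
\]
So without a change of time the \v{S}id\'ak--Khatri inequality fails for symmetric L\'evy processes, even if the box is dilated by any factor less than $2$.
\end{exm}

We finish with Theorem \ref{thm:mild}, for which Lemma \ref{lem:cube} is replaced by an inequality on an arbitrary probability space.

\begin{lem}\label{lem:onestep}
Let $0<\delta<1$, $b=(1-\delta)/2$ and $p=b^3/50$. For bounded measurable functions $f_1,\dots,f_m\ge0$ on a probability space,
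\begin{equation}\label{eq:onestep}
\delta\,\EE\prod_if_i+b\,\EE\prod_i\frac{f_i+\EE f_i}2+b\prod_i\EE f_i\ge\prod_i\|f_i\|_p .
\end{equation}
\end{lem}

\begin{proof}
Put $T=12/b^2$. Since $b\le\frac12$, we have $p(1+T)\le b/4$. For $a\ge0$ define
\[
\varphi(a)=\frac{a^p-1}p,\qquad r(a)=a-1-\varphi(a)\ge0,\qquad u(a)=\varphi(a)-\frac b2r(a).
\]

Suppose first that $a=e^t$ with $t\ge-T$. Then
\[
0\le\varphi(a)-t\le p(1+T)(e^t-1-t).
\]
For $t\ge0$ this follows by comparing power series. For $t<0$ it follows from $\varphi(a)-t\le pt^2/2$ and $e^t-1-t\ge t^2/(2+|t|)$. Since $e^t-1-t=r(a)+(\varphi(a)-t)$, we obtain $\varphi(a)-t\le\frac b2r(a)$. Thus
\begin{equation}\label{eq:large}
a\ge e^{u(a)}\qquad\text{for }a\ge e^{-T}.
\end{equation}
If $a<e^{-T}$, then $\varphi(a)\le-T+pT^2/2\le-T/2$, so
\begin{equation}\label{eq:small}
u(a)\le-\frac T2\quad\text{and}\quad r(a)\ge\frac T2-1\ge\frac5{b^2}\qquad\text{for }a<e^{-T}.
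\end{equation}
In both cases $\frac{1+a}2\ge\max\{\sqrt a,\frac12\}\ge e^{u(a)/2}$.

We may assume that $\|f_i\|_p=1$ for all $i$. Then $\EE\varphi(f_i)=0$ and $\EE f_i=1+\EE r(f_i)\ge1$. Put $U=\sum_iu(f_i)$ and $B=\sum_ir(f_i)$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
\delta\prod_if_i+b\prod_i\frac{1+f_i}2\ge\delta(1+U)+b\Big(1+\frac U2\Big)-\frac b2B .
\end{equation}
The second product is always at least $e^{U/2}\ge1+U/2+U_+^2/8$, where $U_+=\max\{U,0\}$. If all $f_i\ge e^{-T}$, then $\prod_if_i\ge e^U\ge1+U$ by \eqref{eq:large}, and \eqref{eq:pointwise} follows. Otherwise $B\ge5/b^2$ by \eqref{eq:small}, and \eqref{eq:pointwise} follows from
\[
\delta(1+U)\le1+U_+\le1+\frac2b+\frac b8U_+^2\le\frac b2B+\frac b8U_+^2 .
\]

Let $v=\EE B$, so that $\EE U=-bv/2$. Taking expectations in \eqref{eq:pointwise} shows that the first two terms of \eqref{eq:onestep} add up to at least $\delta+b-bv$. The third term is at least $b(1+v)$. The total is at least $\delta+2b=1$.
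\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mild}]
Let $b$ and $p$ be as in Lemma \ref{lem:onestep}. Independently for each $j$, construct $\xi_j^1,\dots,\xi_j^m$ in one of three ways.
\begin{itemize}
\item With probability $\delta$, they all equal $Y_j$. Let $I$ be the set of such indices.
\item With probability $b$, each of them independently equals $Y_j$ or a fresh independent copy of $Y_j$, with probability $\frac12$ each.
\item With probability $b$, they are independent copies of $Y_j$.
\end{itemize}
Then $\EE\prod_if_i(\xi_j^i)$ is the left side of \eqref{eq:onestep} for the law of $Y_j$. By Lemma \ref{lem:tensor},
\[
\Pr\Big(\sum_j\xi_j^i\in A_i\ \forall i\in[m]\Big)\ge\prod_i\Pr(S\in A_i)^{1/p}.
\]
The event on the left says that $S_I=\sum_{j\in I}Y_j$ lies in the set $\Lambda=\bigcap_i(A_i-\sum_{j\notin I}\xi^i_j)$. Given $I$, this set is independent of $S_I$ and of $S_I'=\sum_{j\in I}Y_j'$. Moreover $\Lambda-\Lambda\subseteq H_m$, and $S_I-S'_I$ has the law of $Z_\delta$. By Jensen's inequality,
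\[
\Pr(Z_\delta\in H_m)\ge\EE\big[\Pr(S_I\in\Lambda\mid I,\Lambda)^2\big]\ge\prod_i\Pr(S\in A_i)^{2/p},
\]
and $2/p=800/(1-\delta)^3$.

For the last assertion, let $\mu$ be the law of $X(1)$ for a symmetric L\'evy process, and assume, as we may, that the $A_i$ are compact. Split $X(1)$ into $N$ increments as in Proposition \ref{prop:reduce} and take $\delta=\frac12$. As $N\to\infty$, the vector $Z_{1/2}$ converges in law to the difference of two independent copies of $X(\frac12)$, which has law $\mu$. Since $H_m$ is compact, the inequality passes to the limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} O. Al-Ghattas and D. Gamarnik, \emph{The Gaussian Rogers--Shephard--Spingarn inequality}, arXiv:2612.45918.
\bibitem{ACS} R. Assouline, A. Chor and S. Sadovsky, \emph{A refinement of the \v{S}id\'ak--Khatri inequality and a strong Gaussian correlation conjecture}, arXiv:2407.15684.
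\bibitem{Beck} J. Beck, \emph{Roth's estimate of the discrepancy of integer sequences is nearly sharp}, Combinatorica \textbf{1} (1981), 319--325.
\bibitem{Borell} C. Borell, \emph{Positivity improving operators and hypercontractivity}, Math. Z. \textbf{180} (1982), 225--234.
\bibitem{Courtade} T. A. Courtade, \emph{Convex-order minorants and Gaussian correlation inequalities}, arXiv:2612.29273.
\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz, \emph{Gaussian mixtures: entropy and geometric inequalities}, Ann. Probab. \textbf{46} (2018), 2908--2945.
\bibitem{Giannopoulos} A. Giannopoulos, \emph{On some vector balancing problems}, Studia Math. \textbf{122} (1997), 225--234.
\bibitem{Gluskin} E. D. Gluskin, \emph{Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces}, Math. USSR-Sb. \textbf{64} (1989), 85--96.
\bibitem{Harris} T. E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. \textbf{56} (1960), 13--20.
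\bibitem{Khatri} C. G. Khatri, \emph{On certain inequalities for normal distributions and their applications to simultaneous confidence bounds}, Ann. Math. Statist. \textbf{38} (1967), 1853--1867.
\bibitem{Li} W. V. Li, \emph{A Gaussian correlation inequality and its applications to small ball probabilities}, Electron. Commun. Probab. \textbf{4} (1999), 111--118.
\bibitem{Milman} E. Milman, \emph{Gaussian correlation via inverse Brascamp--Lieb}, arXiv:2501.11018.
\bibitem{MNT1} E. Milman, S. Nakamura and H. Tsuji, \emph{The Gaussian conjugate Rogers--Shephard inequality}, arXiv:2602.07981.
\bibitem{MNT2} E. Milman, S. Nakamura and H. Tsuji, \emph{Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian Brunn--Minkowski inequality}, arXiv:2610.13596.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, \emph{On reverse hypercontractivity}, Geom. Funct. Anal. \textbf{23} (2013), 1062--1097.
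\bibitem{NT} S. Nakamura and H. Tsuji, \emph{The Gaussian correlation inequality for centered convex sets and the case of equality}, arXiv:2504.04337.
\bibitem{RS} C. A. Rogers and G. C. Shephard, \emph{Convex bodies associated with a given convex body}, J. London Math. Soc. \textbf{33} (1958), 270--281.
\bibitem{Royen} T. Royen, \emph{A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions}, arXiv:1408.1028.
\bibitem{SSZ} G. Schechtman, T. Schlumprecht and J. Zinn, \emph{On the Gaussian measure of the intersection}, Ann. Probab. \textbf{26} (1998), 346--357.
\bibitem{Sidak} Z. \v{S}id\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc. \textbf{62} (1967), 626--633.
\bibitem{Spencer} J. Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc. \textbf{289} (1985), 679--706.
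\bibitem{Tehranchi} M. R. Tehranchi, \emph{Inequalities for the Gaussian measure of convex sets}, Electron. Commun. Probab. \textbf{22} (2017), arXiv:1309.1707.
\end{thebibliography}
\end{document}
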